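# A Short Proof of the Greedy Guarantee for Sensing-Constrained LQG Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** In sensing-constrained Linear-Quadratic-Gaussian (LQG) control, one chooses $k$ sensors from a finite list, together with a controller that reads only those sensors. The main theorem of Tzoumas, Carlone, Pappas and Jadbabaie states that a scalable greedy design misses at most a fraction $e^{-\gamma_g}$ of the best possible cost reduction, where $\gamma_g$ is the supermodularity ratio of the cost. We prove this theorem with two telescoping sums, without dynamic programming or comparisons of covariance matrices. The ratio must be taken over all nested pairs of sensor sets, as in those authors' later journal paper: with the one-step ratio originally printed, we show that the bound is false. We also prove the bound $e^{-1/\rho}$, where $\rho-1$ is the largest signal-to-noise ratio of a single sensor over the horizon. This bound holds for every finite-horizon instance with independent Gaussian noises and nonsingular measurement noise, even if $\gamma_g=0$.

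## I. Introduction

A controller with limited power or bandwidth may be able to read only a few of its sensors. Which ones it should read depends on the control task, since some estimation errors cost much more than others. Tzoumas, Carlone, Pappas and Jadbabaie [1] posed this question for finite-horizon LQG control and proposed a greedy design. Their main result [1, Theorem 2] bounds its suboptimality and its running time. This paper gives a short proof of that result.

**Related work.** One line of work treats *LQG control and sensing co-design*. The proof in [1] has three stages. It derives a separation formula by dynamic programming. It then proves that the cost is monotone in the sensor set, using five matrix-ordering lemmas, a corollary and a proposition. Finally, it refers to Chamon and Ribeiro [3] for the greedy analysis. The journal paper [2] extends the problem to unequal sensor costs and changes the definition of the ratio. For Kalman filtering without control inputs, Chamon, Pappas and Ribeiro [4] give related guarantees, and they also obtain monotonicity from matrix inequalities.

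A second line treats *greedy optimization of set functions*. Our greedy recursion is that of Nemhauser, Wolsey and Fisher [5], in the approximate form of [3], [6]. The nested-set ratio goes back to Lehmann, Lehmann and Nisan [7]. The one-step ratio corresponds to the elemental curvature of Wang et al. [8].

A third line treats *regression and experimental design*. Das and Kempe [6] compare joint and individual variance reductions through an eigenvalue of a covariance matrix. For static design with scalar measurements, Harshaw et al. [9] obtain a signal-to-noise bound. Refinements appear in [10], [11], and [10] also gives tightness examples. Part 1 of our Theorem 3 applies this idea to whole measurement histories.

**Contributions.** We prove [1, Theorem 2], with the ratio defined as in [2], from three observations:

- Completing a square gives the cost of every policy at once, so dynamic programming is unnecessary.
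- A controller can ignore a sensor. This gives monotonicity and replaces all the matrix-ordering lemmas.
- Adding the optimal sensors one at a time bounds the progress of each greedy step.

These devices are classical. The first is found in Åström [12, Ch. 8], and we combine it with the standard fact that the estimation error does not depend on the policy [13, Sec. 5.2]. The simplification is that they suffice. The whole proof is in Appendices B and C, and it needs neither invertible Riccati matrices nor invertible state covariances.

The remaining results are not used in that proof. Proposition 1 shows that the change of definition is necessary. Proposition 2 shows that the condition for $\gamma_g>0$ in [1, Theorem 3] is insufficient for time-varying systems. Theorem 3 gives two replacements, one of which needs no additional hypothesis.

**Notation.** We write $\|x\|_M^2=x^\top Mx$, and $\succeq$ for the positive semidefinite order. Sets are calligraphic. The vectors $\mathbf e_j$ form the standard basis, and $\mathbf 1$ is the all-ones vector.

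## II. Sensing-Constrained LQG Control

*a) System.* The state $x_t\in\mathbb R^{n_t}$ evolves as
$$x_{t+1}=A_tx_t+B_tu_t+w_t,\qquad t=1,\dots,T.$$

*b) Sensors.* Sensor $i$, from a finite set $\mathcal V$, reports
$$y_{i,t}=C_{i,t}x_t+v_{i,t}.$$
The vectors $x_1$, $w_t$ and $v_{i,t}$ are Gaussian and mutually independent, with covariances $\Sigma_{1|0}\succeq0$, $W_t\succeq0$ and $V_{i,t}\succ0$. The noises have mean zero. We put $J_{i,t}=C_{i,t}^\top V_{i,t}^{-1}C_{i,t}$.

*c) Control policies.* A policy $u$ is *admissible* for $\mathcal S\subseteq\mathcal V$ if each $u_t$ is a measurable function of $y_{1:t}(\mathcal S)=(y_{i,s})_{i\in\mathcal S,\,s\le t}$. Given $Q_t\succeq0$ and $R_t\succ0$, its cost is
$$h(\mathcal S,u)=\sum_{t=1}^T\mathbb E\big[\|x_{t+1}\|_{Q_t}^2+\|u_t\|_{R_t}^2\big].$$
We consider only square-integrable controls, since all others have infinite cost.

**Problem 1 (Sensing-constrained LQG control [1]).** *Given $1\le k\le|\mathcal V|$, minimize $h(\mathcal S,u)$ over sets with $|\mathcal S|\le k$ and policies admissible for $\mathcal S$.*

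We write $g(\mathcal S)=\inf_u h(\mathcal S,u)$ and $g^\star=\min_{|\mathcal S|\le k}g(\mathcal S)$. The assumptions of this section apply throughout.

## III. Joint Sensing and Control Design

### A. Separation of sensing and control

Starting from $N_{T+1}=0$, define
$$
\begin{aligned}
S_t&=Q_t+N_{t+1}, & M_t&=B_t^\top S_tB_t+R_t, & K_t&=-M_t^{-1}B_t^\top S_tA_t,\\
\Theta_t&=K_t^\top M_tK_t, & N_t&=A_t^\top S_tA_t-\Theta_t.
\end{aligned}\tag{1}
$$
When $S_t$ is invertible, the Woodbury identity turns (1) into the recursion of [1].

Let $\xi_t$ be the state under zero control, and let
$$z_{i,t}=V_{i,t}^{-1/2}(C_{i,t}\xi_t+v_{i,t})$$
be the corresponding normalized measurements. Let $\mathcal F_t(\mathcal S)$ be the $\sigma$-algebra generated by $(z_{i,s})_{i\in\mathcal S,\,s\le t}$, and set
$$\Sigma_{t|t}(\mathcal S)=\operatorname{Cov}\big(\xi_t\mid\mathcal F_t(\mathcal S)\big),\qquad f(\mathcal S)=\sum_{t=1}^T\operatorname{tr}\big[\Theta_t\Sigma_{t|t}(\mathcal S)\big].$$
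These covariances are deterministic and obey the Kalman recursion (see Lemma 1):
$$\Sigma_{t|t}=\Big(I+\Sigma_{t|t-1}\sum_{i\in\mathcal S}J_{i,t}\Big)^{-1}\Sigma_{t|t-1},\qquad \Sigma_{t+1|t}=A_t\Sigma_{t|t}A_t^\top+W_t.\tag{2}$$

**Theorem 1 (Separation; cf. [1, Theorem 1]).** *Let $u$ be admissible for $\mathcal S$, and let $\hat x_t=\mathbb E[x_t\mid y_{1:t}(\mathcal S)]$. Then*
$$h(\mathcal S,u)=c+f(\mathcal S)+\sum_{t=1}^T\mathbb E\|u_t-K_t\hat x_t\|_{M_t}^2,\tag{3}$$
*where $c=\mathbb E\|x_1\|_{N_1}^2+\sum_t\operatorname{tr}(W_tS_t)$. Hence $u_t=K_t\hat x_t$ is optimal for $\mathcal S$, and $g(\mathcal S)=c+f(\mathcal S)$.*

### B. Greedy sensing and control design

The following procedure combines Algorithms 1 and 2 of [1].

> **Algorithm 1 (Joint design for Problem 1).**
> 1. Compute $K_t$ and $\Theta_t$ from (1), and set $\widehat{\mathcal S}=\emptyset$.
> 2. Repeat $k$ times: evaluate $f(\widehat{\mathcal S}\cup\{i\})$ by (2) for each $i\notin\widehat{\mathcal S}$, and add any minimizer to $\widehat{\mathcal S}$.
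> 3. Return $\widehat{\mathcal S}$ and $K_1,\dots,K_T$. These define the policy $\hat u_t=K_t\hat x_t$.

## IV. Performance Guarantees

### A. Supermodularity ratio

Write $\Delta_i(\mathcal S)=g(\mathcal S)-g(\mathcal S\cup\{i\})$. These drops are nonnegative, as the first step of Appendix C shows.

**Definition 1 (Supermodularity ratio [2], [7]).** *The ratio $\gamma_g$ is the largest $\gamma\in[0,1]$ such that*
$$\Delta_i(\mathcal A)\ge\gamma\,\Delta_i(\mathcal B)\qquad\text{for all }\mathcal A\subseteq\mathcal B\subseteq\mathcal V\text{ and }i\in\mathcal V\setminus\mathcal B.$$

Definition 4 of [1] compares only pairs with $|\mathcal B\setminus\mathcal A|=1$. We call the resulting quantity the *one-step ratio* $\eta_g$. The argument of [3], on which [1] relies, needs all nested pairs, and [2, Definition 3] uses all nested pairs.

### B. Performance analysis for Algorithm 1

**Theorem 2 (Performance of Algorithm 1).**

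1. *(Approximation quality) The set $\widehat{\mathcal S}$ has $k$ elements, and with $\gamma_g$ as in Definition 1,*
$$h(\widehat{\mathcal S},\hat u)-g^\star\le\Big(1-\frac{\gamma_g}{k}\Big)^k\big[g(\emptyset)-g^\star\big]\le e^{-\gamma_g}\big[g(\emptyset)-g^\star\big].\tag{4}$$
2. *(Running time) Let $n=\max_tn_t$, and let each $u_t$ and $y_{i,t}$ have dimension $O(n)$. Then Algorithm 1 takes $O(k|\mathcal V|Tn^{2.4})$ arithmetic operations.*

The dimension convention in part 2 is implicit in [1], where every matrix operation is charged $O(n^{2.4})$.

Inequality (4) says nothing when $\gamma_g=0$, and Definition 1 involves exponentially many sets. We therefore also give computable exponents. Put
$$\rho=\max_{i\in\mathcal V}\lambda_{\max}\big[\operatorname{Cov}(z_{i,1},\dots,z_{i,T})\big].$$
Each of these covariances is the identity plus a signal covariance. Bounding the largest eigenvalue of the latter by its trace gives
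$$1\le\rho\le1+\max_{i\in\mathcal V}\sum_{t=1}^T\operatorname{tr}\big[J_{i,t}\Sigma_{t|t}(\emptyset)\big].$$

**Theorem 3 (Computable exponents).**

1. *For every instance of Problem 1, inequality (4) also holds with $1/\rho$ in place of $\gamma_g$.*
2. *Suppose, as in [1, Theorem 3], that $\operatorname{tr}J_{i,t}=1$ and $\operatorname{tr}\Sigma_{t|t}(\emptyset)\le\lambda_{\max}^2[\Sigma_{t|t}(\emptyset)]$ for all $i,t$. If the denominators below are nonzero, then*
$$\gamma_g\ge\frac{\sum_t\lambda_{\min}(\Theta_t)}{\sum_t\lambda_{\max}(\Theta_t)}\cdot\frac{\min_t\lambda_{\min}^2[\Sigma_{t|t}(\mathcal V)]}{\max_t\lambda_{\max}^2[\Sigma_{t|t}(\emptyset)]}.\tag{5}$$

Theorems 3 and 4 of [1] aim to show that the greedy guarantee is nontrivial whenever control is needed. Part 1 gives a positive exponent on every instance, and this exponent does not depend on $B_t$, $Q_t$ or $R_t$.

Part 2 repairs the formula of [1, Theorem 3]. It takes the eigenvalues of $\Theta_t$ before summing over time, and it omits a factor smaller than one. For $T=1$ it implies the original formula.

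## V. Two Counterexamples

**Proposition 1 (The one-step ratio does not suffice).** *For every integer $m\ge3$ there is an instance with $T=1$, $k=m^2$, and positive definite covariance and cost matrices, such that*
$$\eta_g\ge\frac m{m+2},\qquad \rho\le m+2,\qquad \frac{h(\widehat{\mathcal S},\hat u)-g^\star}{g(\emptyset)-g^\star}\ge1-\frac{m+1}{m^2+1}.$$

For $m=3$ the relative gap is at least $3/5$, while $e^{-\eta_g}\le e^{-3/5}<0.55$. Thus [1, Theorem 2] is false when read with the printed definition. As $m\to\infty$, both $\eta_g$ and the relative gap tend to $1$.

The same family shows that the exponent $1/\rho$ cannot be replaced by $C/\rho$ for any constant $C>1$. Indeed, the relative gap is at least $1-1/m-O(m^{-2})$, while $e^{-C/\rho}\le1-C/m+O(m^{-2})$.

**Proposition 2 (The ratio can vanish).** *There is a time-varying instance with two states, two sensors and $T=2$ that satisfies $\sum_t\Theta_t\succ0$ and both normalizations in part 2 of Theorem 3, but has $\gamma_g=\eta_g=0$.*

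This contradicts [1, Theorem 3] under either definition. The proof in [1] selects a $\preceq$-smallest member of a family of $T$ matrices, and such a member need not exist.

## VI. Concluding Remarks

With the nested-set ratio, the greedy guarantee for sensing-constrained LQG control follows from one sum over time and one sum over sensors. With the one-step ratio it fails. Gaussian conditioning gives the alternative exponent $1/\rho$, which is positive on every instance. That exponent can decay with the horizon, and we do not claim a bound uniform in $T$.

## Appendix A: Preliminary Facts

We use two standard results.

**Lemma 1 (Gaussian conditioning [14]).** *Let $(\zeta,z,r)$ be jointly Gaussian. Put $P=\operatorname{Cov}(\zeta\mid r)$, $G=\operatorname{Cov}(z\mid r)$ and $b=\operatorname{Cov}(z,\zeta\mid r)$. These matrices are deterministic, and if $G\succ0$, then*
$$\operatorname{Cov}(\zeta\mid r,z)=P-b^\top G^{-1}b\preceq P.$$
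*If $z=C\zeta+v$, with $v$ independent of $(\zeta,r)$ and of covariance $V\succ0$, this covariance equals $(I+PC^\top V^{-1}C)^{-1}P$.*

**Lemma 2 ([15], [16]).** *Products and inverses of $n\times n$ matrices can be computed in $O(n^{2.4})$ arithmetic operations.*

## Appendix B: Proof of Theorem 1

*a) Completing the square.* Since $B_t^\top S_tA_t=-M_tK_t$, expanding both sides gives, for all vectors $x$ and $u$,
$$\|A_tx+B_tu\|_{S_t}^2+\|u\|_{R_t}^2=\|x\|_{N_t}^2+\|u-K_tx\|_{M_t}^2.$$
Taking $u=K_tx$ shows that $S_t\succeq0$ implies $N_t\succeq0$. Hence every $M_t\succ0$, and (1) is well defined.

The noise $w_t$ is centered and independent of $(x_t,u_t)$, and $Q_t=S_t-N_{t+1}$. The expected cost of stage $t$ is therefore
$$\mathbb E\|x_t\|_{N_t}^2-\mathbb E\|x_{t+1}\|_{N_{t+1}}^2+\operatorname{tr}(W_tS_t)+\mathbb E\|u_t-K_tx_t\|_{M_t}^2.$$
Summing over $t$ gives
$$h(\mathcal S,u)=c+\sum_{t=1}^T\mathbb E\|u_t-K_tx_t\|_{M_t}^2.\tag{6}$$

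*b) Splitting off the estimation error.* The vector $\delta_t=x_t-\xi_t$ is a linear function of $u_1,\dots,u_{t-1}$, with $\delta_1=0$, and
$$y_{i,t}=V_{i,t}^{1/2}z_{i,t}+C_{i,t}\delta_t.$$
By induction, $y_{1:t}(\mathcal S)$ generates $\mathcal F_t(\mathcal S)$. Indeed, the history up to time $t-1$ determines $\delta_t$, and then $y_{i,t}$ and $z_{i,t}$ determine each other. Consequently,
$$x_t-\hat x_t=\xi_t-\mathbb E[\xi_t\mid\mathcal F_t(\mathcal S)].$$
This error is centered, has covariance $\Sigma_{t|t}(\mathcal S)$, and is orthogonal to the $\mathcal F_t(\mathcal S)$-measurable vector $u_t-K_t\hat x_t$. Thus
$$\mathbb E\|u_t-K_tx_t\|_{M_t}^2=\mathbb E\|u_t-K_t\hat x_t\|_{M_t}^2+\operatorname{tr}\big[\Theta_t\Sigma_{t|t}(\mathcal S)\big].$$
Substituting in (6) proves (3). The rule $u_t=K_t\hat x_t$, applied successively for $t=1,\dots,T$, is admissible and makes the last sum in (3) vanish. ∎

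## Appendix C: Proof of Theorem 2

*a) Approximation quality.* A policy admissible for a set is admissible, at the same cost, for every larger set. Hence $g$ is non-increasing.

By Theorem 1, Algorithm 1 is greedy for $g$, and $h(\widehat{\mathcal S},\hat u)=g(\widehat{\mathcal S})$. Let $\mathcal S$ be the set at the start of an iteration, and let $d=\max_{i\notin\mathcal S}\Delta_i(\mathcal S)$ be the drop in that iteration. Take an optimal set $\mathcal S^\star$ and write $\mathcal S^\star\setminus\mathcal S=\{o_1,\dots,o_\ell\}$, where $\ell\le k$. Then
$$g(\mathcal S)-g^\star\le g(\mathcal S)-g(\mathcal S\cup\mathcal S^\star)=\sum_{j=1}^{\ell}\Delta_{o_j}\big(\mathcal S\cup\{o_1,\dots,o_{j-1}\}\big).\tag{7}$$
By Definition 1, $\gamma_g$ times the $j$-th summand is at most $\Delta_{o_j}(\mathcal S)\le d$. Hence
$$\gamma_g\,[g(\mathcal S)-g^\star]\le kd.\tag{8}$$
Each of the $k$ iterations therefore multiplies the gap $g(\mathcal S)-g^\star$ by at most $1-\gamma_g/k\le e^{-\gamma_g/k}$. This proves (4).

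*b) Running time.* By Lemma 2, recursion (1) and all the matrices $J_{i,t}$ cost $O(|\mathcal V|Tn^{2.4})$. Store the sums $\sum_{i\in\widehat{\mathcal S}}J_{i,t}$, and update them when a sensor is added. Each evaluation of $f$ through (2) then takes $O(T)$ matrix operations. There are at most $k|\mathcal V|$ evaluations and as many comparisons, so the total is $O(k|\mathcal V|Tn^{2.4})$. ∎

**Remark 1 (What the one-step ratio gives).** If $\eta_g>0$, the $j$-th summand in (7) is at most $\eta_g^{1-j}d$. The same proof then bounds the relative gap by
$$\Big(1-\frac{1}{1+\eta_g^{-1}+\dots+\eta_g^{1-k}}\Big)^k,$$
which is the elemental-curvature bound of [8].

## Appendix D: Proof of Theorem 3

*a) Part 1.* We claim that, for disjoint sets $\mathcal S$ and $\mathcal O$,
$$g(\mathcal S)-g(\mathcal S\cup\mathcal O)\le\rho\sum_{i\in\mathcal O}\Delta_i(\mathcal S).\tag{9}$$
The function $f(\mathcal S)$ is a sum of terms $\operatorname{Var}(\zeta\mid\mathcal F_t(\mathcal S))$, where $\zeta$ is a coordinate of $M_t^{1/2}K_t\xi_t$. It suffices to prove (9) for one such term.

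Let $Z_i=(z_{i,1},\dots,z_{i,t})$. Conditionally on $\mathcal F_t(\mathcal S)$, let $G=(G_{ij})$ be the covariance of $(Z_i)_{i\in\mathcal O}$, and let $b=(b_i)$ be its covariance with $\zeta$.

The noise in $(Z_i)_{i\in\mathcal O}$ has covariance $I$ and is independent of the states $\xi_s$ and of the other sensors, so $G\succeq I$. Conditioning does not increase covariance, so $G_{ii}\preceq\rho I$. Therefore
$$b^\top G^{-1}b\le\sum_{i\in\mathcal O}b_i^\top b_i\le\rho\sum_{i\in\mathcal O}b_i^\top G_{ii}^{-1}b_i.$$
By Lemma 1, the left side is the variance reduction from adding $\mathcal O$, and $b_i^\top G_{ii}^{-1}b_i$ is the reduction from adding $i$ alone. This proves (9).

Take $\mathcal O=\mathcal S^\star\setminus\mathcal S$. The inequality in (7), together with (9), gives (8) with $1/\rho$ in place of $\gamma_g$. The conclusion follows as before.

*b) Part 2.* Fix $\mathcal A$, $i\notin\mathcal A$ and $t$. Put $J=J_{i,t}$ and $\Sigma=\Sigma_{t|t}(\mathcal A\cup\{i\})$. Let $P$ be the covariance of $\xi_t$ given all measurements of $\mathcal A\cup\{i\}$ up to time $t$ except $z_{i,t}$.

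Lemma 1 gives $P=\Sigma+PJ\Sigma$, and transposing gives $P=\Sigma+\Sigma JP$. Hence
$$\Sigma_{t|t}(\mathcal A)-\Sigma\succeq P-\Sigma=\Sigma J\Sigma+\Sigma JPJ\Sigma\succeq\Sigma J\Sigma.$$
Now $\operatorname{tr}(\Theta_t\Sigma J\Sigma)\ge\lambda_{\min}(\Theta_t)\lambda_{\min}^2(\Sigma)\operatorname{tr}J$, with $\operatorname{tr}J=1$ and $\Sigma\succeq\Sigma_{t|t}(\mathcal V)$. Summing over $t$ gives
$$\Delta_i(\mathcal A)\ge\sum_t\lambda_{\min}(\Theta_t)\,\lambda_{\min}^2[\Sigma_{t|t}(\mathcal V)].$$
On the other hand, for every $\mathcal B$,
$$\Delta_i(\mathcal B)\le f(\emptyset)\le\sum_t\lambda_{\max}(\Theta_t)\operatorname{tr}\Sigma_{t|t}(\emptyset)\le\sum_t\lambda_{\max}(\Theta_t)\,\lambda_{\max}^2[\Sigma_{t|t}(\emptyset)].$$
The right side of (5) lies in $[0,1]$, so these two bounds imply (5). ∎

## Appendix E: Proofs of Propositions 1 and 2

*Proof of Proposition 1.* Let $k=m^2$ and $x_1=(\theta,q_1,\dots,q_k)$, where $\theta$ and $q$ are independent and centered, with
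$$\operatorname{Var}\theta=1/m,\qquad\operatorname{Cov}q=I+m(kI-\mathbf 1\mathbf 1^\top)\succ0.$$
Take $A_1=Q_1=W_1=I$, $B_1=\mathbf e_1$ and $R_1=1$. Then $\Theta_1=\frac12\mathbf e_1\mathbf e_1^\top$. There are $2k$ sensors:

- $k$ *coupled* sensors, the $i$-th measuring $\theta+q_i$ with noise variance $m^2-1$;
- $k$ *plain* sensors, each measuring $\theta$ with noise variance $m^3$.

As measurements of $\theta$, any $j$ coupled sensors have error covariance $E_j=m[(k+m)I-\mathbf 1\mathbf 1^\top]$, of size $j\times j$. Since $\mathbf 1$ is an eigenvector of $E_j$, they contribute the precision
$$\phi(j)=\mathbf 1^\top E_j^{-1}\mathbf 1=\frac{j}{m(k+m-j)}.$$
A set $\mathcal S$ of $j$ coupled and $l$ plain sensors thus has
$$f(\mathcal S)=\frac1{2p(\mathcal S)},\qquad p(\mathcal S)=m+\phi(j)+\frac l{m^3}.$$

*a) The gap.* Since $\phi(1)<m^{-3}$, Algorithm 1 takes a plain sensor at every step and ends with $p=m+1/m$. The $k$ coupled sensors give $p=m+1$. Therefore
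$$\frac{g(\emptyset)-g(\widehat{\mathcal S})}{g(\emptyset)-g^\star}\le\frac{\frac1m-\frac1{m+1/m}}{\frac1m-\frac1{m+1}}=\frac{m+1}{m^2+1}.$$

*b) The one-step ratio.* We have
$$\Delta_i(\mathcal S)=\frac{p(\mathcal S\cup\{i\})-p(\mathcal S)}{2\,p(\mathcal S)\,p(\mathcal S\cup\{i\})}.$$
Adding another sensor $i'\ne i$ to $\mathcal S$ increases the denominator. It changes the numerator only if $i$ and $i'$ are both coupled. In that case $j\le k-2$, so $r=k+m-j\ge m+2$, and the numerator changes from $\frac{k+m}{mr(r-1)}$ to $\frac{k+m}{m(r-1)(r-2)}$. It grows by the factor $r/(r-2)\le(m+2)/m$. Hence $\eta_g\ge m/(m+2)$.

*c) The value of $\rho$.* The normalized measurement of a plain sensor has variance $1+m^{-4}$. That of a coupled sensor has variance
$$\frac{1/m+m(k+m-1)}{m^2-1}=m+1+\frac{1+1/m}{m^2-1}\le m+2.\qquad∎$$

*Proof of Proposition 2.* Take $A_1=\operatorname{diag}(1,0)$, $A_2=I$, $B_1=\mathbf e_1$, $B_2=\mathbf e_2$, $Q_t=I$, $R_t=1$ and $\Sigma_{1|0}=W_t=2I$. Recursion (1) gives
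$$\Theta_1=\operatorname{diag}(4/3,\,0),\qquad\Theta_2=\operatorname{diag}(0,\,1/2),$$
so $\Theta_1+\Theta_2\succ0$. Both sensors have unit noise variance, and
$$C_{1,1}=\mathbf e_2^\top,\qquad C_{1,2}=\mathbf e_1^\top,\qquad C_{2,1}=C_{2,2}=\mathbf 1^\top/\sqrt2.$$
Then $\operatorname{tr}J_{i,t}=1$, $\Sigma_{1|1}(\emptyset)=2I$ and $\Sigma_{2|2}(\emptyset)=\operatorname{diag}(4,2)$, so both normalizations hold. With superscripts denoting coordinates,
$$f(\mathcal S)=\tfrac43\operatorname{Var}\big(x_1^{(1)}\mid\mathcal F_1(\mathcal S)\big)+\tfrac12\operatorname{Var}\big(w_1^{(2)}\mid\mathcal F_2(\mathcal S)\big).$$
The first reading of sensor 1 is independent of $x_1^{(1)}$, and its two readings together are independent of $w_1^{(2)}$. Hence $\Delta_1(\emptyset)=0$.

By Lemma 1, the first variance equals $4/3$ for $\mathcal S=\{2\}$ and $8/7$ for $\mathcal S=\{1,2\}$. The second variance does not increase when sensor 1 is added. Hence $\Delta_1(\{2\})>0$, and $\gamma_g=\eta_g=0$. ∎
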